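# Tight iteration complexity of fixed-parameter gradient methods for smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study first-order methods that consist of a time-invariant linear system in feedback with the gradient of a smooth convex function, with one gradient evaluation per iteration. The parameters may be tuned to the target accuracy $\varepsilon$. This accuracy must hold in every dimension and at every iteration from some index on. With the smoothness constant and the initial distance normalized to one, we show that at least $(\tfrac18-o(1))\varepsilon^{-1/2}\log(1/\varepsilon)$ iterations are needed, even with unlimited memory and ergodic averaging. Hence no tuning of a fixed-parameter method matches Nesterov's $O(\varepsilon^{-1/2})$. The bound is tight within a factor of two: a method with three states, the fixed-point encoding property, and a quadratic Lyapunov inequality attains the constant $\tfrac14$. For the last iterate, we also show that $\tfrac14$ is optimal among methods with a nonnegative unimodal impulse response, and that fixed-point encoding methods with at most two states need $\Omega(1/\varepsilon)$ iterations.

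**Keywords.** First-order methods, convex optimization, lower complexity bounds, state-space form, Lyapunov functions

## 1 Introduction

Many first-order methods can be written as a fixed linear system connected to the gradient of the objective. Upadhyaya, Banert, Taylor, and Giselsson [1] characterize when such a method admits a quadratic Lyapunov inequality. For smooth convex problems, their inequalities give ergodic convergence at rate $O(1/k)$, and thus accuracy $\varepsilon$ after $O(1/\varepsilon)$ iterations. This paper determines how far that guarantee can be improved if the system matrices, the state dimension, and the proof technique are all chosen freely for each $\varepsilon$.

With iteration-dependent parameters, the optimal complexity is $\Theta(\varepsilon^{-1/2})$ [2, 3]. Arjevani and Shamir [4] give an $\Omega(1/\varepsilon)$ bound for stationary methods whose parameters depend only on the smoothness constant. That bound does not apply to tuned methods. Indeed, adding a quadratic regularizer of weight proportional to $\varepsilon$ and using constant momentum gives $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. The logarithm can be removed by decreasing the regularization over time [5], but the parameters are then no longer fixed.

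To our knowledge, the best lower bound for tuned fixed-parameter methods has been the general $\Omega(\varepsilon^{-1/2})$. It is not evident that fixed parameters should cost anything. On strongly convex problems, the triple momentum method [6] attains the optimal linear rate [7]. On convex quadratics, constant-coefficient recursions combined with averaging give $O(1/k^2)$; see [8] and Remark 1. Other limitations are known for particular methods, such as transient growth for constant momentum [9] and a lower bound for heavy-ball schedules [10].

We prove that the logarithm is necessary. The table summarizes the results, with $\ell=\log(1/\varepsilon)$. Complexity means the first index from which the error stays below $\varepsilon$, uniformly over the problem class.

| Methods, tuned to $\varepsilon$ | Output | Optimal complexity |
|---|---|---|
| Any time-invariant method | last or averaged iterate | between $(\frac18-o(1))\ell/\sqrt\varepsilon$ and $(\frac14+o(1))\ell/\sqrt\varepsilon$ |
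| Fixed-point encoding, at most $n$ states, $n\ge3$ | last iterate | the same bounds |
| Nonnegative unimodal impulse response | last iterate | $(\frac14+o(1))\ell/\sqrt\varepsilon$ |
| Fixed-point encoding, at most two states | last iterate | $\Theta(1/\varepsilon)$ |

The general lower bound rests on the fact that a time-invariant method treats early and late gradients alike. To make progress on a nearly flat function, it needs a low-frequency gain of order $1/\varepsilon$. This gain also acts on a large first gradient and causes a long excursion. We construct a function, a quadratic plus one squared hinge, on which the excursion cannot be undone quickly.

Several ingredients are borrowed. Huber functions are standard worst cases [11], tridiagonal quadratics come from [3], and Lemma 2 is a gain-margin argument in the spirit of [12]. The function in Section 6.2 adapts the constructions of [7]. The upper bound is a modification of the triple momentum method.

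Section 2 fixes the setting, and Section 3 derives properties shared by all accurate methods. Section 4 analyzes the three-state method. The main result is stated in Section 5, and its lower bounds are proved in Section 6. Section 7 concludes.

### 1.1 Preliminaries

We write $t_+=\max\{t,0\}$, and $\ell=\log(1/\varepsilon)$ throughout. All constants in $O(\cdot)$ are absolute, and asymptotic statements concern sufficiently small $\varepsilon$.

Let $\mathcal F_{0,\beta}$ be the class of convex functions with $\beta$-Lipschitz gradient. For $f\in\mathcal F_{0,1}$, put $\varphi(y)=f(y)-\frac12\|\nabla f(y)\|^2$. The interpolation inequality of [13] can be written as

$$\varphi(y)-\varphi(y')\le\langle u,(y-u)-(y'-u')\rangle,\qquad u=\nabla f(y),\quad u'=\nabla f(y'). \tag{1}$$

We use two classical facts about a function $Z(w)=1+\sum_{j\ge1}Z_jw^j$ that is analytic with positive real part on the open unit disc. Carathéodory's lemma gives $|Z_j|\le2$, and the Schwarz–Pick lemma gives $|Z'(w)|\le2\operatorname{Re}Z(w)/(1-|w|^2)$.

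## 2 Problem class and algorithm representation

### 2.1 Problem class

Let $\mathcal P$ consist of all $f\in\mathcal F_{0,1}$ on $\mathbb R^d$, for any $d$, that have a minimizer $y_\star$ with $\|y_\star\|\le1$. Write $f_\star=f(y_\star)$. For smoothness $\beta$ and initial distance $R$, rescaling replaces $\varepsilon$ by $\varepsilon/(\beta R^2)$.

### 2.2 Algorithm representation

We consider the gradient methods of [1] for one functional component, started at rest:

$$\mathbf x_0=0,\qquad y_k=(C\otimes\mathrm{Id})\mathbf x_k,\qquad u_k=\nabla f(y_k),\qquad \mathbf x_{k+1}=(A\otimes\mathrm{Id})\mathbf x_k+(B\otimes\mathrm{Id})u_k. \tag{2}$$

Here $A\in\mathbb R^{n\times n}$, and $n$ is the number of states. By [1, Proposition 1], the *fixed-point encoding property* holds exactly when $B\notin\operatorname{ran}(I-A)$ and some $v$ satisfies $Av=v$ and $Cv=1$.

Eliminating the state gives

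$$y_k=-\sum_{j=1}^k h_ju_{k-j},\qquad u_k=\nabla f(y_k), \tag{3}$$

with impulse response $h_j=-CA^{j-1}B$. By a *time-invariant method* we mean (3) with an arbitrary real sequence $(h_j)$, which allows unlimited memory. We write $h(w)=\sum_{j\ge1}h_jw^j$. The impulse response is *unimodal* if it is nondecreasing up to some index $j_\star\le\infty$ and nonincreasing from there on.

The method reports the points

$$\hat y_0=y_0,\qquad \hat y_k=\Big(1-\frac1{t_k}\Big)\hat y_{k-1}+\frac1{t_k}y_k, \tag{4}$$

where $(t_k)$ is a prescribed sequence with $t_0=1$ and $1\le t_{k+1}\le t_k+1$. This includes the last iterate ($t_k=1$) and the ergodic average ($t_k=k+1$). It also includes every weighted average with positive nondecreasing weights $q_j$, for which $t_k=(q_0+\dots+q_k)/q_k$.

### 2.3 Iteration complexity

As in [4, Definition 3], the accuracy must persist once it is reached.

**Definition 1.** A method (3)–(4) is *$(\varepsilon,K)$-accurate* if $f(\hat y_k)-f_\star\le\varepsilon$ for each $f\in\mathcal P$ and each $k\ge K$. We let $N_n(\varepsilon)$ be the least $K$ for which some method (2), with at most $n$ states and the fixed-point encoding property, is $(\varepsilon,K)$-accurate in its last iterate.

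## 3 Consequences of accuracy

For $s\in\,]0,1[$, denote the Abel mean of a sequence by $\bar y=s\sum_{k\ge0}(1-s)^ky_k$.

**Lemma 1.** *If $(\hat y_k)$ is bounded, then $y_k$ grows at most linearly and $\bar y=\sum_k\pi_k\hat y_k$, where $\pi_k\ge0$, $\sum_k\pi_k=1$, and $\sum_{k<K}\pi_k\le sK$.*

*Proof.* We have $y_k=t_k\hat y_k-(t_k-1)\hat y_{k-1}$ and $t_k\le k+1$. With $w=1-s$, collecting terms gives $\pi_k=sw^k(t_k-w(t_{k+1}-1))\ge0$. These weights satisfy $\sum_{k<K}\pi_k=1-w^K-sw^K(t_K-1)$, which proves the remaining claims. ∎

**Lemma 2.** *Suppose that a method is $(\varepsilon,K)$-accurate. Then $h(w)$ converges on the open unit disc, and*

- *(i) $|h_j|\le4j$ for each $j$;*
- *(ii) $h(w)>-1$ for $w\in[0,1[$;*
- *(iii) $(1+h(w))\big(\frac{1-w}{1+w}\big)^2$ is nonincreasing on $[0,1[$.*

*Proof.* Apply the method to $f(y)=\frac\lambda2(y-1)^2$ with $\lambda\in\,]0,1]$. By Lemma 1, $S_\lambda(w)=(1-w)\sum_k(1-y_k)w^k$ is analytic on the disc. Equation (3) gives $(1+\lambda h)S_\lambda=1$ as formal power series. Thus $h=1/S_1-1$ extends meromorphically to the disc. The same identity for all $\lambda$ shows that $h$ omits $]-\infty,-1]$. Near a pole, $h$ would take every sufficiently large value, so there are no poles. This proves convergence and (ii).

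The principal square root $Z=\sqrt{1+h}$ has positive real part, and $Z(0)=1$. Hence $|h_j|=|2Z_j+\sum_{i=1}^{j-1}Z_iZ_{j-i}|\le4j$. On $[0,1[$ we have $(\log Z)'\le2/(1-w^2)$, which gives (iii). ∎

For an accurate method and a problem on which $(\hat y_k)$ is bounded, the gradients grow at most linearly. We may then take Abel means in (3) to obtain

$$\bar y=-h(1-s)\,\bar u. \tag{5}$$

We also use the Huber function on $\mathbb R$ with derivative $f'(y)=\min\{2\varepsilon,\max\{y-1,-2\varepsilon\}\}$. It satisfies $f(y)-f_\star\ge2\varepsilon|y-1|-2\varepsilon^2$. On this function, an $(\varepsilon,K)$-accurate method has

$$|u_k|\le2\varepsilon\ \text{ for all }k,\qquad |\hat y_k-1|\le\tfrac12+\varepsilon\ \text{ for }k\ge K. \tag{6}$$

In particular, if it reports the last iterate, then

$$\sum_{j=1}^K|h_j|\ge\frac{1-2\varepsilon}{4\varepsilon}. \tag{7}$$

## 4 A three-state method and its Lyapunov inequality

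For $b\in\,]0,\frac12]$, set

$$r=1-b,\qquad\alpha=1-r^2,\qquad\eta=b^5,\qquad c=\frac2\alpha-\eta.$$

Then $b\le\alpha\le2b$ and $1\le\alpha c\le2$. The method has state $(p_k,a_k,z_k)$ and reads

$$\begin{gathered}y_k=r^2p_k+\alpha(a_k+rz_k),\qquad u_k=\nabla f(y_k),\\ p_{k+1}=y_k-u_k,\qquad a_{k+1}=a_k-\eta u_k,\qquad z_{k+1}=rz_k-cu_k.\end{gathered}\tag{8}$$

With $\eta=0$, this is the triple momentum method applied to a quadratic regularization of $f$ centered at $a_0$. The slow motion of the center makes the fixed points solve the original problem.

**Proposition 1.** *Method (8) has the following properties.*

- *(i) It has the fixed-point encoding property and a positive unimodal impulse response.*
- *(ii) It admits a quadratic Lyapunov inequality $0\le V_{k+1}\le V_k-(f(y_k)-f_\star)$ in the sense of [1].*
- *(iii) For $b=2\sqrt\varepsilon(1-1/\ell)$, its last iterate is $(\varepsilon,K)$-accurate with $K=(\ell+O(\log\ell))/(4\sqrt\varepsilon)$.*

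*Proof.* (i) The vector $v=(1,1,0)$ satisfies $Av=v$ and $Cv=1$. The update of $a_k$ shows that $B\notin\operatorname{ran}(I-A)$.

The impulse response obeys $h_j=r^2h_{j-1}+\alpha(\eta+cr^j)$, started from the auxiliary value $h_0=1$, and is therefore positive. With $\chi=c(1+r)>1$, the solution is $h_j=\eta+\chi r^j-(\chi+\eta-1)r^{2j}$. This is concave as a function of $r^j$, and hence unimodal in $j$.

(ii) Let $G=\alpha c/(2b^2)$ and $a_{k+1/2}=(a_k+a_{k+1})/2$. For any reference point $\tilde y$, define

$$q=\nabla f(\tilde y),\qquad\tilde p=\tilde y-q,\qquad\tilde a=\tilde p+Gq,\qquad\zeta_k=z_k+cq/b.$$

Since $\alpha(c+\eta)=2$, the updates give $\zeta_{k+1}=r\zeta_k-c(u_k-q)$ and

$$p_{k+1}-\tilde p=r^2(p_k-\tilde p)+\alpha\Big(a_{k+1/2}-\tilde a+\frac{r\zeta_k+\zeta_{k+1}}2\Big). \tag{9}$$

Put

$$\Psi_k=\varphi(y_k)-\varphi(\tilde y)-\langle q,p_{k+1}-\tilde p\rangle,\qquad E_k=\Psi_k+\frac\alpha{2c}\|\zeta_{k+1}\|^2.$$

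By (1), $\Psi_k\ge0$. Adding (1) for the pairs $(y_k,y_{k-1})$ and $(y_k,\tilde y)$, with weights $r^2$ and $\alpha$, gives

$$\Psi_k-r^2\Psi_{k-1}\le\langle u_k-q,\,p_{k+1}-r^2p_k-\alpha\tilde p\rangle.$$

Substituting (9), we obtain

$$E_k\le r^2E_{k-1}+\alpha\langle u_k-q,\,a_{k+1/2}-\tilde a\rangle\qquad(k\ge1). \tag{10}$$

Now take $\tilde y=y_\star$. The inner product in (10) equals $(\|a_k-y_\star\|^2-\|a_{k+1}-y_\star\|^2)/(2\eta)$. Therefore

$$U_k=\frac{E_k}\alpha+\frac{\|a_{k+1}-y_\star\|^2}{2\eta}\quad\text{satisfies}\quad U_{k+1}\le U_k-E_k.$$

For $V_k=4U_k+\frac\alpha c\|z_k\|^2\ge0$, it follows that

$$V_k-V_{k+1}\ge4\Psi_k+\frac\alpha c\big(\|z_k\|^2+\|z_{k+1}\|^2\big)\ge4\Psi_k+\frac12\|u_k\|^2\ge f(y_k)-f_\star.$$

This holds from any initial state. Moreover, $V_k$ is a quadratic form in $(\mathbf x_k-\mathbf x_\star,u_k)$ plus a multiple of $f(y_k)-f_\star$, as [1] requires.

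(iii) We first keep $\tilde y=y_\star$ and derive uniform bounds. From the zero state, $\|u_0\|\le1$ and $E_0\le\frac32$. Also $\|a_1-y_\star\|\le1$, because $a_1$ is a gradient step of length $\eta\le1$ from the origin. Thus $U_k\le U_0$ yields

$$\|a_k-y_\star\|^2\le1+3b^4\le4. \tag{11}$$

The update of $z_k$ gives $\|u_k\|\le\sqrt2(\sqrt{E_{k-1}}+\sqrt{E_k})$. If $E_k\ge E_{k-1}$, then (10) and (11) give $E_k\le4\sqrt{2E_k}$. Hence $E_k\le32$ and $\|u_k\|\le16$ for all $k$.

Next, fix $N\ge1$ and change the reference point to $\tilde y=\operatorname{prox}_{(G-1)f}(a_N)$, so that $\tilde a=a_N$. By (1) and (11),

$$0\le\varphi(\tilde y)-f_\star\le\langle q,a_N-y_\star\rangle-G\|q\|^2\le\frac{1+3b^4}{4G}=\frac{b^2}4\big(1+O(b^4)\big). \tag{12}$$

In particular, $\|q\|\le2/G=O(b^2)$. It follows that $\|\tilde p\|$, $\alpha\|\zeta_0\|$, and the new $E_0$ are all $O(1)$.

For $k\le N$ we have $\|a_{k+1/2}-a_N\|\le16\eta(N-k+1)$. Iterating (10) therefore gives

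$$E_k=O\big(r^{2k}+\eta(N-k+1/b)\big)\qquad(0\le k\le N).$$

Put $\Delta=r^N+b^2$. Since $\alpha\|\zeta_{k+1}\|\le2\sqrt{E_k}$, we get $\Psi_N=O(\Delta^2)$ and $\|u_N-q\|=O(\Delta)$. Iterating (9) gives

$$\|p_{N+1}-\tilde p\|=O\Big(\sum_{i=0}^Nr^{2i}\big(r^{N-i}+\sqrt{\eta(i+1/b)}+\alpha\eta(i+1)\big)\Big)=O(\Delta/b).$$

Together with (12), these estimates show that

$$\begin{aligned}f(y_N)-f_\star&=\varphi(\tilde y)-f_\star+\Psi_N+\langle q,p_{N+1}-\tilde p\rangle+\tfrac12\|u_N\|^2\\&\le\tfrac14b^2+O(\Delta^2+b\Delta+b^4).\end{aligned}$$

Let $K=\lceil b^{-1}\log(\ell^2/b)\rceil$, which has the stated size. For $N\ge K$ we have $\Delta=O(b/\ell^2)$. The error is then at most $\varepsilon(1-1/\ell)^2(1+O(\ell^{-2}))\le\varepsilon$. ∎

## 5 Main result

**Theorem 1.** *The following hold for all sufficiently small $\varepsilon$. The methods may depend on $\varepsilon$.*

*(i) Every $(\varepsilon,K)$-accurate time-invariant method, with any output rule (4), satisfies*
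$$K\ge\frac{\ell-O(\log\ell)}{8\sqrt\varepsilon}.$$

*(ii) For each $n\ge3$,*
$$\frac{\ell-O(\log\ell)}{8\sqrt\varepsilon}\le N_n(\varepsilon)\le\frac{\ell+O(\log\ell)}{4\sqrt\varepsilon}.$$

*(iii) If a time-invariant method has a nonnegative unimodal impulse response and an $(\varepsilon,K)$-accurate last iterate, then*
$$K\ge\frac{\ell-O(\log\ell)}{4\sqrt\varepsilon}.$$
*Method (8) belongs to this class and attains the leading term.*

*(iv) $\dfrac1{320\varepsilon}\le N_2(\varepsilon)\le N_1(\varepsilon)\le\Big\lceil\dfrac1{2\varepsilon}\Big\rceil$.*

The upper bounds follow from Proposition 1 and the classical bound $f(y_k)-f_\star\le1/(2k)$ for gradient descent with unit step. The lower bounds are proved in Section 6.

**Remark 1.** Part (i) fails if $\mathcal P$ is restricted to quadratics. Take $h_j=j$, that is, $y_{k+1}=2y_k-y_{k-1}-u_k$, with ergodic averaging. Along a Hessian eigenvector with eigenvalue $4\sin^2(\theta/2)\in\,]0,1]$, the initial error is multiplied by $\cos((k+\frac12)\theta)/\cos(\theta/2)$. The average of these factors is $\sin((k+1)\theta)/((k+1)\sin\theta)$. Hence $f(\hat y_k)-f_\star\le\frac2{3(k+1)^2}$.

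**Remark 2.** Part (i) also applies to the splitting methods of [1], started from the zero state, provided that no component is assumed strongly convex and one $1$-smooth component is accessed by its gradient. Set all other components to zero. The iterates of the remaining component then satisfy (3), and the duality gap of [1] reduces to its function value suboptimality.

## 6 Proofs of the lower bounds

In Sections 6.1 and 6.2 we assume $K\le\ell/\sqrt\varepsilon$, since otherwise there is nothing to prove.

### 6.1 Proof of Theorem 1(i)

Take all Abel means with $s=\sqrt\varepsilon/\ell^4$, and put $\Gamma=h(1-s)$.

*Step 1: the gain is large.* Run the method on the Huber function. For $k<K$, Lemma 2(i) and (6) give $|y_k|\le4\varepsilon K^2\le4\ell^2$. The same bound holds for $\hat y_k$. Since $sK\le\ell^{-3}$, Lemma 1 and (6) imply

$$\bar y\ge(1-\ell^{-3})(\tfrac12-\varepsilon)-4/\ell.$$

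By (5), $\bar y\le2\varepsilon|\Gamma|$. Lemma 2(ii) excludes large negative values of $\Gamma$, so

$$0<1/\Gamma\le4\varepsilon\big(1+O(1/\ell)\big). \tag{13}$$

*Step 2: the hard function.* Let $J=\lceil\varepsilon^{-1/2}\rceil$ and $d=2(J+K)$. Index the coordinates by $\mathbb Z/d\mathbb Z$, and let $S$ be the cyclic shift. Let $e$ and $v$ be the indicator vectors of $\{0,\dots,J-1\}$ and $\{J+K,\dots,2J+K-1\}$, each scaled to unit norm. These two sets are at cyclic distance $K+1$. With $a=1-2/\ell$, define

$$M=\frac\varepsilon\ell I+\frac a4(2I-S-S^{-1}),\qquad f(y)=\frac12\langle y+e,M(y+e)\rangle+\frac1{2\ell}\langle e,y+e\rangle_+^2.$$

The function is $(\varepsilon/\ell)$-strongly convex, its smoothness constant is at most $\varepsilon/\ell+a+1/\ell\le1$, and its minimizer is $-e$. Thus $f\in\mathcal P$. Its gradients along the iteration are

$$u_k=M(y_k+e)+\frac{g_k}\ell e,\qquad g_k=\langle e,y_k+e\rangle_+\ge0,\qquad g_0=1.$$

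By induction, $y_k$ is supported within distance $k$ of the support of $e$. Hence $\langle v,\hat y_k+e\rangle=0$ for $k\le K$. For $k\ge K$, accuracy and strong convexity give $\|\hat y_k+e\|\le\sqrt{2\ell}$. Lemma 1 now yields

$$|\langle v,\bar y+e\rangle|\le\sqrt{2\ell}. \tag{14}$$

*Step 3: the Abel mean.* Inserting the gradient formula in (5) and solving for $\bar y$ gives

$$\bar y+e=-\Big(\frac{\bar g}\ell-\frac1\Gamma\Big)(M+I/\Gamma)^{-1}e.$$

The hinge terms are nonnegative, so later terms cannot cancel the first. Thus $\bar g\ge s$, and (13) gives

$$\frac{\bar g}\ell-\frac1\Gamma\ge\frac{\sqrt\varepsilon}{2\ell^5}. \tag{15}$$

Define $\tau>0$ by $a\sinh^2(\tau/2)=\varepsilon/\ell+1/\Gamma$. By (13), $\tau\le4\sqrt\varepsilon(1+O(1/\ell))$. We have $M+I/\Gamma=\frac a4(2\cosh\tau\,I-S-S^{-1})$, and multiplying out verifies that

$$(M+I/\Gamma)^{-1}=\frac2{a\sinh\tau}\sum_{i\in\mathbb Z}\exp(-\tau|i|)S^i.$$

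Every term has nonnegative entries, and indices in the supports of $e$ and $v$ differ by less than $2J+K$. Since $\tau J=O(1)$, there is an absolute constant $c_0>0$ such that

$$\langle v,(M+I/\Gamma)^{-1}e\rangle\ge\frac{2J}{\sinh\tau}\exp(-\tau(2J+K))\ge\frac{c_0}\varepsilon\exp(-\tau K).$$

Combining this with (14) and (15) gives $\varepsilon^{-1/2}\exp(-\tau K)=O(\ell^{11/2})$. Thus $\tau K\ge\ell/2-O(\log\ell)$, and the upper bound on $\tau$ completes the proof. ∎

### 6.2 Proof of Theorem 1(iii)

Put $H_k=h_1+\dots+h_k$ and $H_0=0$. By (7), $H_K\ge(1-2\varepsilon)/(4\varepsilon)\ge1/(8\varepsilon)$. By Lemma 2(i), this forces $K\ge2$.

*Step 1: estimates of the impulse response.* Let $\ell^3\le k\le K$ and $s=\ell/k$. Nonnegativity gives $h(1-1/K)\ge H_K/4$, so Lemma 2(iii) implies

$$1+h(1-s)\ge\frac{H_K}{16s^2K^2}\ge\frac{k^2}{128\ell^4}.$$

On the other hand, Lemma 2(i) gives

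$$h(1-s)\le H_k+4(1-s)^k(k/s+1/s^2)\le H_k+8\varepsilon k^2.$$

Hence $H_k\ge k^2/(256\ell^4)$ in this range of $k$.

Define $m_0=6$ and

$$m_k=K\ell^4(6+h_k)+H_{k-1}\qquad(1\le k\le K).$$

If $k\ge j_\star$, then $H_K\le H_{k-1}+Kh_k\le m_k$. If $1\le k<j_\star$, then $m_k\ge Kk/256$. This is immediate for $k<\ell^3$, and otherwise follows from $h_k\ge H_k/k$. In either case, $m_K\ge H_K$.

Let $\nu_k\in\,]0,\frac12]$ solve $m_k\nu_k^2=1+\nu_k$, and set

$$L_0=1,\qquad L_{k+1}=\frac{1-\nu_k}{1+\nu_k}L_k\qquad(0\le k\le K).$$

Then $\log(L_k/L_{k+1})=2m_k^{-1/2}+O(1/m_k)$. Since $\sum_{k=1}^K(Kk)^{-1/2}\le2$, the bounds on $m_k$ give

$$-\log L_{K+1}\le\frac{2K}{\sqrt{H_K}}+O(1)\le4\sqrt\varepsilon K+O(1). \tag{16}$$

*Step 2: the hard function.* Let $e_0,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+2}$. Put $d_k=\sqrt{L_k-L_{k+1}}$ for $k\le K$ and $d_{K+1}=\sqrt{L_{K+1}}$. Then $y_\star=\sum_id_ie_i$ is a unit vector. Let $\mu_0=\frac16$ and $\mu_k=\mu=1/(6K\ell^4)$ for $k\ge1$. For $0\le k\le K$, define

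$$\gamma_k=\frac{L_k+L_{k+1}}{d_k},\qquad v_k=\mu_k\Big(\sum_{i>k}d_ie_i-\gamma_ke_k\Big).$$

With $\mathcal D=\operatorname{conv}\{0,v_0,\dots,v_K\}$, let

$$f(y)=\max_{u\in\mathcal D}\Big(\langle u,y-y_\star\rangle-\frac12\|u\|^2\Big).$$

This function is convex, and its gradient is the projection of $y-y_\star$ onto $\mathcal D$. It has minimum value $0$ at $y_\star$. Thus $f\in\mathcal P$.

*Step 3: at most one new vertex per iteration.* We show by induction that $u_k\in\operatorname{conv}\{v_0,\dots,v_k\}$ for $k\le K$. Assume this for all $j<k$. Then coordinate $i>j$ of $u_j$ equals $\omega_jd_i$, where $\omega_0=\frac16$ and $\omega_j\ge\mu$. Consequently, coordinate $i\ge k$ of $y_k-y_\star$ equals $-s_kd_i$, where

$$s_k=1+\sum_{j<k}h_{k-j}\omega_j\ge\mu_km_k.$$

Let $u=\sum_{j\le k}\theta_jv_j$ be the projection of $y_k-y_\star$ onto $\operatorname{conv}\{v_0,\dots,v_k\}$. Put $x=y_k-y_\star-u$ and $s'=s_k+\sum_j\theta_j\mu_j$. Then $x_i=-s'd_i$ for $i>k$, and $x_k=-s'd_k+\theta_k\mu_k(\gamma_k+d_k)$. It follows that

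$$\langle v_i,x\rangle=\mu_is'L_i\le\mu_ks'L_{k+1}\qquad(k<i\le K).$$

Moreover, $\gamma_k(\gamma_k+d_k)=2L_k/\nu_k=m_k(L_k-L_{k+1})$. Since $s'\ge\mu_km_k$,

$$\langle v_k,x\rangle=\mu_k\big(s'L_k-\theta_k\mu_km_k(L_k-L_{k+1})\big)\ge\mu_ks'L_{k+1}>0. \tag{17}$$

The projection property gives $\langle u,x\rangle\ge\langle v_j,x\rangle$ for $j\le k$. By the last two displays, $u$ maximizes $\langle\cdot,x\rangle$ over all of $\mathcal D$. It is therefore also the projection onto $\mathcal D$. Thus $u=u_k$, which completes the induction.

At $k=K$, inequality (17) gives

$$\varepsilon\ge f(y_K)\ge\langle u_K,x\rangle\ge\mu^2m_KL_{K+1}\ge\frac{L_{K+1}}{288\,\ell^{10}}.$$

With (16), this yields $4\sqrt\varepsilon K\ge\ell-O(\log\ell)$. ∎

### 6.3 Proof of Theorem 1(iv)

If $|h_j|\le40$ for all $j\le K$, then (7) gives $K\ge1/(320\varepsilon)$. Assume from now on that $|h_j|>40$ for some $j\le K$.

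The fixed-point encoding property makes $1$ an eigenvalue of $A$. Since $|h_1|\le4$, the impulse response is not constant, so $n=2$. Let $\tau\in\mathbb R$ be the other eigenvalue. The Cayley–Hamilton theorem gives $h_{j+1}-h_j=\tau^{j-1}(h_2-h_1)$, and Lemma 2(i) forces $|\tau|\le1$. If $\tau<0$, every $h_j$ lies between $h_1$ and $h_2$, so $|h_j|\le8$. Hence $\tau\in[0,1]$, the sequence $(h_j)$ is monotone, and $|h_K|>40$. If $h_K<-40$, then $h(w)\to-\infty$ as $w\uparrow1$, contrary to Lemma 2(ii). Thus $(h_j)$ is nondecreasing and $h_K>40$.

We claim that $P=\sum_j(-h_j)_+\le8$. Only the case $h_1<0$ needs proof. With $a=h_2-\tau h_1$, we have

$$h_j=h_1\tau^{j-1}+a\sum_{i=0}^{j-2}\tau^i,\qquad h(w)=\frac w{1-\tau w}\Big(h_1+\frac{aw}{1-w}\Big).$$

Here $a>0$ because $h_K>0$, and so $h_j\ge\tau^{j-1}(h_1+(j-1)a)$. Choose $w\in\,]0,1[$ with $aw/(1-w)=|h_1|/2$. Then $h(w)>-1$ reads

$$\frac{|h_1|}2<\frac{2a}{|h_1|}+1-\tau.$$

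Hence $|h_1|<4(1-\tau)$ or $h_1^2<8a$. In the first case, $P\le|h_1|/(1-\tau)<4$. In the second, $P\le|h_1|+h_1^2/(2a)<8$. This proves the claim.

Finally, let $\gamma=1/(4K)$ and consider the function in $\mathcal P$ with $f'(y)=\min\{1,\max\{y+1,-\gamma\}\}$. Its minimizer is $-1$. Since $u_0=1$ and $-\gamma\le u_k\le1$,

$$y_K+1\le1-h_K+\gamma Kh_K+P\le-\tfrac12h_K-1.$$

Therefore $\varepsilon\ge\gamma|y_K+1|-\gamma^2/2\ge\gamma h_K/2\ge5/K$, and the bound follows. ∎

## 7 Conclusions

The dimension-free complexity of tuned time-invariant gradient methods on smooth convex functions is $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$. Under the fixed-point encoding property, three states are necessary and sufficient to attain this order in the last iterate. Further memory and the averaging rules (4) can save at most a factor $2+o(1)$ over method (8).

We have determined the leading constant only for the last iterate of methods with a nonnegative unimodal impulse response. In general, the gap between $\frac18$ and $\frac14$ remains open. Our results also do not cover guarantees for only the best iterate or one prescribed iterate, nor methods with periodically varying parameters.
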